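\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Online Multicolor Discrepancy with Many Colors:\\ Bounds in Terms of the Load per Color}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online multicolor discrepancy against an oblivious adversary. A fixed sequence of $T$ vectors in the Euclidean unit ball of $\mathbb{R}^d$ is revealed one vector at a time. Each vector must receive one of $n \le T$ colors on arrival, and the $n$ color sums should stay close in $\ell_\infty$ throughout.

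Halpern, Psomas, Verma, and Xie proved that discrepancy $O(\sqrt{\log T})$ is achievable. For two colors this order is best possible. Their work does not determine what happens when the number of colors grows with $T$.

We improve their bound by replacing the horizon with the \emph{load} $m=\lceil T/n\rceil$, at a small additive cost. Given $T$ and a failure probability $\delta\le 1/2$, an online algorithm achieves discrepancy
\[
O\Big(\sqrt{\log(m/\delta)}+\min\{\log\log n,\ \log d\}\Big).
\]
We also prove a lower bound of $\Omega(\sqrt{\log(m/\delta)})$ for all $n,d\ge2$ and $\delta\ge e^{-m}$. Both constants are absolute. For constant $\delta$, the optimal discrepancy is therefore $\Theta(\sqrt{\log(2T/n)})$ in every fixed dimension $d\ge 2$, and in all dimensions $d \ge 2$ once $T/n\ge e^{(\log\log n)^2}$. With $n\log n$ vectors and constant $\delta$, the upper bound drops from $O(\sqrt{\log n})$ to $O(\log\log n)$. We do not prove a polynomial running time for the algorithm.
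\end{abstract}

\section{Introduction}

We study how evenly a stream of vectors can be divided into many parts. At each step $t\in[T]$, an algorithm sees a vector $v_t\in\mathbb{R}^d$ with $\norm{v_t}_2\le1$ and commits to one of $n$ colors for it. Its \emph{discrepancy} is the largest $\ell_\infty$ distance that ever occurs between two color sums. The case $n=2$ is the vector balancing game of Spencer~\cite{spencer}. In fair division, the colors are bundles and the coordinates are valuations, so small discrepancy implies small envy.

The answer depends on the adversary. One who sees past decisions can force discrepancy $\Omega(\sqrt T)$ with two colors in the plane. We consider an \emph{oblivious} adversary, who fixes the sequence before the algorithm tosses its coins. In this model, Alweiss, Liu, and Sawhney~\cite{als} obtained a logarithmic bound. Kulkarni, Reis, and Rothvoss~\cite{krr} showed that $\Theta(\sqrt{\log T})$ is the right order for two colors, and Aden-Ali~\cite{adenali} recently attained it in linear time. Halpern, Psomas, Verma, and Xie~\cite{hpvx} extended the $O(\sqrt{\log T})$ bound to any number of colors. To our knowledge, theirs is still the best general bound; see, for example, its recent use by Teh~\cite{teh}.

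This bound cannot be tight for all $n$, since with $T=2n$ the round-robin coloring has constant discrepancy. A color receives only about $T/n$ vectors, which suggests that $\sqrt{\log(T/n)}$ might be the true order. The difficulty is that all $n$ colors must succeed together. If they fluctuate independently with Gaussian tails, the worst of them deviates by about $\sqrt{\log n}$. We show that almost all of this cost can be avoided.

\subsection{Our results}

Let $T\ge n\ge2$, let $m=\lceil T/n\rceil$, and let $\delta\in(0,1/2]$ be the permitted failure probability. Our algorithms are given $n,d,T,\delta$.

In Theorem~\ref{thm:main}, our main result, we achieve discrepancy $O(\sqrt{\log(m/\delta)}+\log\log n)$ in every dimension. In Theorem~\ref{thm:lowdim} we show that $\log\log n$ can be replaced by $\log d$. The first bound is always $O(\sqrt{\log(T/\delta)})$, so it contains the bound of~\cite{hpvx}. It is $o(\sqrt{\log T})$ whenever $T=n^{1+o(1)}$ and $\delta=n^{-o(1)}$.

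In Theorem~\ref{thm:lower} we prove a lower bound of $\frac1{18}\sqrt{\min\{m,\log(m/\delta)\}}$ for every $n$, already in the plane. Together, these results determine the optimal discrepancy up to a constant factor whenever $d\ge2$, $\delta\ge e^{-m}$, and $\min\{d,\log n\}\le e^{O(\sqrt{\log(m/\delta)})}$ (Corollary~\ref{cor:tight}). Table~\ref{tab:results} gives examples.

\begin{table}[h]
\centering
\caption{Bounds for $d\ge2$, constant failure probability, and load $m\ge2$.}\label{tab:results}
\smallskip
\begin{tabular}{lcc}
\toprule
Regime & Halpern et al.~\cite{hpvx} & This paper\\
\midrule
all $n,d,m$ & $O(\sqrt{\log m+\log n})$ & $O(\sqrt{\log m}+\log\log n)$\\
$m\ge e^{(\log\log n)^2}$, any $d$ & $O(\sqrt{\log m+\log n})$ & $\Theta(\sqrt{\log m})$\\
fixed $d$, any $n,m$ & $O(\sqrt{\log m+\log n})$ & $\Theta(\sqrt{\log m})$\\
$m=\lceil\log n\rceil$, any $d$ & $O(\sqrt{\log n})$ & $O(\log\log n)$\\
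\bottomrule
\end{tabular}
\end{table}

Two questions remain open. We do not know whether the additive term is ever necessary. Also, as in~\cite{hpvx}, our main algorithm is not known to be efficient. When $T\ge n^{1+\Omega(1)}$, however, a routine reduction to the algorithm of~\cite{adenali} already gives discrepancy $O(\sqrt{\log(m/\delta)})$ in nearly linear time (Proposition~\ref{prop:base}).

\subsection{Technical overview: avoiding the cost of many colors}

The algorithm of~\cite{hpvx} routes each vector down a binary tree, with an independent balancing procedure at every node. The $\Theta(n)$ nodes near the leaves each contribute fluctuations of constant variance, and a union bound over them costs $\sqrt{\log n}$. We instead make the colors \emph{share} their large fluctuations.

We start with only $\mathrm{poly}(m,\log n,1/\delta)$ virtual colors, called \emph{roots}. Each root selects about a $1/n$ fraction of the stream, and its sum tracks the average color sum. A union bound over the roots is cheap. We would like every real color to stay close to some root. It cannot simply copy the root, because each vector can be given away only once.

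Our main tool is a \emph{follower} (Lemma~\ref{lem:follower}). Suppose that a leader selects each vector with conditional probability at most $q$. The follower sees the leader's decision and selects with probability at most $aq$, even when the leader has just selected. For large enough $a$, it nevertheless stays within \emph{constant} distance of the leader, except with probability polynomially small in $a$. Its rule is to hide the leader's decision in Gaussian noise of variance $O(1/\log a)$, and then to redraw that decision from its posterior distribution.

We arrange followers in a forest, squaring the number of nodes from one level to the next. After $O(\log\log n)$ levels there is a leaf for each color. To turn the leaves' selections into a coloring, their selection probabilities must add up to slightly less than one at every step. This is delicate, because a single decision near a root affects a large fraction of the leaves. We therefore compute each posterior conditionally on everything \emph{above} the leader. The total demand for a vector is then nearly a martingale across the levels, and we can bound its increments.

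\subsection{Related work}

\paragraph{Online vector balancing.}
Keeping the state of a balancing algorithm exactly Gaussian is an idea of Liu, Sah, and Sawhney~\cite{lss}, and it also underlies~\cite{adenali}. Our follower does this through a Gibbs sampling step. Chaining followers was suggested by Burke's theorem on the output of a queue~\cite{burke}, and the doubly exponential level sizes are those of generic chaining~\cite{talagrand}. Altschuler and Tikhomirov~\cite{at} obtain stronger two-color bounds for sparse vectors.

\paragraph{Multicolor discrepancy.}
Doerr and Srivastav~\cite{ds} developed recursive colorings offline, and online versions appear in~\cite{bjmss,als,hpvx}. Offline, B\'ar\'any and Doerr~\cite{bd} bound the prefix discrepancy by $O(d)$ for all $n$ and $T$. Online, the lower bounds for more than two colors in~\cite{aru,hpvx} have constants that depend on $n$. Our lower bound guesses the algorithm's responses to an orthogonal adversary, as in~\cite{krr}. Sending vectors in batches of $\lfloor n/2\rfloor$ makes it uniform in $n$.

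\section{Preliminaries}

Logarithms are natural unless a base is shown. All implicit constants are absolute unless stated otherwise. We write $\Ball_2^d$ for the Euclidean unit ball and $v(i)$ for the $i$th coordinate of $v$.

\paragraph{Online multicolor discrepancy.}
The input is $v_1,\dots,v_T\in\Ball_2^d$. Throughout, $T\ge n\ge2$, $m=\lceil T/n\rceil$, and $\delta\in(0,1/2]$. Let $V_t=\sum_{s\le t}v_s$, and let $S_c^t$ be the sum of the vectors of color $c$ among the first $t$. Define
\[
\disc=\max_{t\in[T]}\ \max_{c,c'\in[n]}\norm{S_c^t-S_{c'}^t}_\infty .
\]
Since $V_t/n$ is the average color sum, $\norm{S_c^t-V_t/n}_\infty\le\disc$ for all $c$ and $t$.

\paragraph{Adversary model.}
The input is an arbitrary fixed sequence, and probabilities refer to the algorithm's coins. A guarantee for horizon $T$ also covers shorter inputs, which can be padded with zeros.

\paragraph{Selectors.}
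A \emph{selector} is a random sequence $X\in\{0,1\}^T$. It \emph{selects} $v_t$ if $X_t=1$, and we write $\Sigma_t(X)=\sum_{s\le t}X_sv_s$. It is \emph{$q$-capped} if $\Pr[X_t=1\mid X_1,\dots,X_{t-1}]\le q$ almost surely for every $t$.

\subsection{Other technical preliminaries}

\paragraph{Concentration.}
We use the standard Chernoff, Hoeffding, and Azuma inequalities. We also use the Bernstein form of an inequality of Pinelis~\cite[Theorem 3.4]{pinelis}. If $\xi_1,\dots,\xi_T\in\Ball_2^d$ are independent, have mean zero, and satisfy $\sum_t\E\norm{\xi_t}_2^2\le\nu$, then for all $x>0$,
\begin{equation}\label{eq:pinelis}
\Pr\Big[\max_t\Big\|\sum_{s\le t}\xi_s\Big\|_2\ge x\Big]\le2\exp\Big(-\frac{x^2}{2\nu+2x/3}\Big).
\end{equation}

\paragraph{A base algorithm.}
The only discrepancy result that we use as a black box is the following.

\begin{theorem}[{\cite[Theorem 2]{adenali}}]\label{thm:signs}
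There is an online signing algorithm, using $O(d)$ arithmetic operations per vector, with the following guarantee. For every fixed sequence of at most $T$ vectors in $\Ball_2^d$ and every $\eta\in(0,1/2)$, with probability at least $1-\eta$ all signed prefix sums have $\ell_\infty$ norm at most $\sqrt{18\log(2T^2/\eta)}$.
\end{theorem}

Standard rounding turns this into an efficient, dimension-free form of the bound of~\cite{hpvx}. The proof is in Appendix~\ref{app:base}.

\begin{proposition}\label{prop:base}
There is an online algorithm with $\disc=O(\sqrt{\log(T/\delta)})$ with probability at least $1-\delta$. It uses $O(d\log n\log T)$ arithmetic operations per vector.
\end{proposition}

\section{Performance in arbitrary dimension}\label{sec:general}

We construct roots and followers in Section~\ref{sec:follow} and assemble them into a coloring in Section~\ref{sec:forest}. Below, $A_0$ is a sufficiently large absolute constant.

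\subsection{Following a random selection}\label{sec:follow}

A root must track the stream while rarely selecting any given vector. We obtain one by subsampling before we balance.

\begin{lemma}\label{lem:root}
Let $A$ be an integer with $\max\{A_0,m^2\}\le A\le n$, and let $0<p\le1/n$. There is an $(A/n)$-capped selector $X$, computed online, such that $\E X_t=p$ for all $t$ and, with probability at least $1-3A^{-10}$,
\[
\max_t\norm{\Sigma_t(X)-pV_t}_\infty=O(\sqrt{\log A}).
\]
\end{lemma}

\begin{proof}
Mark each vector independently with probability $Ap\le A/n$. Color the first $A^2$ marked vectors with $A$ colors, using Proposition~\ref{prop:base} with failure probability $A^{-10}$. Give color $1$ to any further marked vectors. Let $X$ select the marked vectors of one color, chosen uniformly and independently at the start. Then $X$ is $(A/n)$-capped and $\E X_t=p$.

The expected number of marked vectors is at most $Am\le A^{3/2}$. By the Chernoff bound, there are more than $A^2$ of them with probability at most $A^{-10}$. Let $U_t$ be the sum of the marked vectors up to time $t$. By~\eqref{eq:pinelis} with $\nu=Am$,
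\[
\Pr\big[\max_t\norm{U_t-ApV_t}_2\ge A\big]\le2e^{-A/(3m)}\le2e^{-\sqrt A/3}\le A^{-10}.
\]
Suppose that neither event occurs and that the coloring succeeds. Then, for all $t$, we have $\norm{\Sigma_t(X)-U_t/A}_\infty=O(\sqrt{\log A})$ and $\norm{U_t/A-pV_t}_\infty\le1$.
\end{proof}

We now define the \emph{$(a,q)$-follower} of a $q$-capped selector $X$, which we call its \emph{leader}. The follower's randomness is independent of $X$. It sets $\sigma^2=200/\log a$ and draws $Z_0\sim\mathcal N(0,\sigma^2I_d)$. At step $t$, after seeing $v_t$ and $X_t$, it does the following.
\begin{enumerate}
\item Set $W_t=Z_{t-1}-X_tv_t$.
\item Set $r_t=\rho_t(W_t)$, where $\rho_t(w)=\Pr[X_t=1\mid W_t=w]$.
\item Draw a bit $\widetilde Y_t$ that equals $1$ with probability $r_t$, and set $Z_t=W_t+\widetilde Y_tv_t$.
\item Output $Y_t=\widetilde Y_t\cdot\ind{r_t\le aq}$.
\end{enumerate}
By induction on $t$, the function $\rho_t$ is determined by $v_1,\dots,v_t$ and the law of $(X_1,\dots,X_t)$. The follower selects $v_t$ with conditional probability $b_t=r_t\cdot\ind{r_t\le aq}$, which we call its \emph{bid}. A \emph{fault} is a step with $Y_t\ne\widetilde Y_t$.

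\begin{lemma}\label{lem:follower}
Suppose that $a\ge4$, $q\le1/2$, and $Tq\le a^2$. The $(a,q)$-follower of any $q$-capped selector $X$ has the following properties.
\begin{enumerate}
\item[(i)] For every $t$, $Z_t\sim\mathcal N(0,\sigma^2I_d)$.
\item[(ii)] For every $t$, $\Pr[\text{step $t$ is a fault}]=\E[r_t-b_t]=\E X_t-\E Y_t\le qa^{-24}$.
\item[(iii)] With probability at least $1-4a^{-22}$, $\max_t\norm{\Sigma_t(Y)-\Sigma_t(X)}_\infty\le402$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Proving (i).} Given $W_t$, the bits $\widetilde Y_t$ and $X_t$ have the same law. Hence
\begin{equation}\label{eq:swap}
(W_t,\widetilde Y_t)\ \overset{\mathrm{law}}{=}\ (W_t,X_t).
\end{equation}
It follows that $Z_t=W_t+\widetilde Y_tv_t$ has the same law as $W_t+X_tv_t=Z_{t-1}$.

\medskip\noindent
\emph{Proving (ii).} The equalities follow from the definitions and~\eqref{eq:swap}. Write $v=v_t$, let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_d)$, and let $f(z)=\Pr[X_t=1\mid Z_{t-1}=z]$. The state $Z_{t-1}$ is a function of $X_1,\dots,X_{t-1}$ and of randomness independent of $X$. Therefore $f\le q$. By (i) and Bayes' rule,
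\[
\rho_t(w)=\frac{\varphi(w+v)f(w+v)}{\varphi(w+v)f(w+v)+\varphi(w)(1-f(w))}
\le2q\,\frac{\varphi(w+v)}{\varphi(w)}\le2q\,e^{-\langle w,v\rangle/\sigma^2}.
\]
Thus $\rho_t(w)>aq$ implies $\langle w,v\rangle<-\sigma^2\log(a/2)\le-100$. When $X_t=1$ we have $Z_{t-1}=W_t+v$. Using~\eqref{eq:swap} again,
\begin{align*}
\Pr[\text{step $t$ is a fault}]&=\Pr[X_t=1,\ \rho_t(W_t)>aq]\\
&\le\Pr[X_t=1,\ \langle Z_{t-1},v\rangle<-99]\le q\,e^{-99^2/(2\sigma^2)}\le qa^{-24}.
\end{align*}

\noindent
\emph{Proving (iii).} Let $K=a^{24}$, and call step $t$ \emph{active} if $X_t=1$ or $Y_t=1$. We exclude three events.
\begin{itemize}
\item Some step is a fault. By (ii), this has probability at most $Tqa^{-24}\le a^{-22}$.
\item More than $K$ steps are active. The expected number of active steps is at most $2Tq$, so this has probability at most $2a^{-22}$.
\item For some active step $t$ and some coordinate $i$ with $|v_t(i)|>1/K$, one of $|Z_0(i)|$ and $|Z_{t-1}(i)|$ exceeds $200$. Each $v_t$ has at most $K^2$ such coordinates. By (i), each of the two tail events has probability at most $2a^{-100}$. Given $Z_0$ and $Z_{t-1}$, step $t$ is active with probability at most $q+aq\le2aq$. The total probability is at most $TK^2\cdot2aq\cdot4a^{-100}\le8a^{-49}\le a^{-22}$.
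\end{itemize}
Outside these events, $\Sigma_t(Y)-\Sigma_t(X)=Z_t-Z_0$, and $Z$ moves only at active steps. Fix $t$ and $i$. The active steps $s$ with $|v_s(i)|\le1/K$ move coordinate $i$ by at most $1$ in total. If there is no other active step up to time $t$, we are done. Otherwise, let $s\le t$ be the last active step with $|v_s(i)|>1/K$. Then
\[
|Z_t(i)-Z_0(i)|\le|Z_{s-1}(i)|+|Z_0(i)|+|v_s(i)|+1\le402.\qedhere
\]
\end{proof}

\subsection{Online multicolor discrepancy with many colors}\label{sec:forest}

\begin{theorem}\label{thm:main}
For all $d\ge1$, $T\ge n\ge2$, and $\delta\in(0,1/2]$, there is a randomized online algorithm with $n$ colors such that, on every fixed sequence $v_1,\dots,v_T\in\Ball_2^d$, with probability at least $1-\delta$,
\[
\disc=O\Big(\sqrt{\log(m/\delta)}+\log\log n\Big),\qquad\text{where } m=\lceil T/n\rceil .
\]
\end{theorem}

\begin{proof}
Let $A=\lceil(C_1m\delta^{-1}\log n)^2\rceil$, with the absolute constant $C_1$ large enough that
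\[
A\ge\max\{A_0,\ m^2,\ 10m/\delta,\ \log T\}.
\]
Note that $\sqrt{\log A}$ is within the claimed bound. If $n\le A^8$, then $T/\delta\le A^9$ and Proposition~\ref{prop:base} suffices. From now on, assume that $n>A^8$.

\medskip\noindent
\textbf{The forest.}
Let $a_j=A^{2^j}$ and $q_j=a_j/n$, so that $q_{j+1}=a_jq_j$. Let $J\ge1$ be the least integer with $a_J^8\ge n$. Then $J=O(\log\log n)$. For $j<J$ we have
\begin{equation}\label{eq:params}
a_j^8<n,\qquad q_j\le1/2,\qquad Tq_j\le ma_j\le a_j^2 .
\end{equation}
For $j<J$, cut $(0,n]$ into $a_j^8$ half-open intervals of equal length. The \emph{nodes} of level $j$ are the sets of colors in these intervals, so each such node $u$ has $1\le|u|\le2n/a_j^8$. The nodes of level $J$, called \emph{leaves}, are the individual colors. Each level refines the one before it, which defines parents and children. Level $j+1$ has at most $a_j^{16}$ nodes.

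Every node $u$ runs a selector $X^u$. Let $\F_j$ be the $\sigma$-field generated by all randomness of levels $0,\dots,j$ over the whole horizon, and let $\F_{-1}$ be trivial.
\begin{itemize}
\item The nodes of level $0$ run independent copies of the selector of Lemma~\ref{lem:root}, with $p=(1-4/A)/n$.
\item Each child of a level-$j$ node $u$ runs an $(a_j,q_j)$-follower of $X^u$. It computes the functions $\rho_t$ from the \emph{conditional law of $X^u$ given $\F_{j-1}$}.
\end{itemize}
Given $\F_{j-1}$, the selector $X^u$ is $q_j$-capped. For $j=0$ this is Lemma~\ref{lem:root}, and for $j\ge1$ it holds because the bids of $u$ are at most $q_j$. By~\eqref{eq:params}, Lemma~\ref{lem:follower} therefore applies to each child of $u$, conditionally on $\F_{j-1}$.

All nodes use independent randomness, except that the leaves correlate their draws in step~3 of the follower. We mark the variables of leaf $c$ with a superscript, so that $X^c=Y^c$. Let $B_t=\sum_cb_t^c$ be the total bid of the leaves. If $B_t\le1$, choose at most one leaf, with leaf $c$ chosen with probability $b_t^c$. Among the leaves with $r_t^c\le q_J$, only the chosen one sets $\widetilde Y_t^c=1$; the remaining leaves draw independently. If $B_t>1$, all leaves draw independently.

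In either case, given $\F_{J-1}$ and the past of all leaves, $\widetilde Y_t^c=1$ with probability $r_t^c$. The joint law of any one leaf and the upper levels is thus the same as with independent draws. In particular, Lemma~\ref{lem:follower} still applies to every leaf.

\medskip\noindent
\textbf{The coloring.}
If exactly one leaf selects $v_t$, then $v_t$ receives that color. Otherwise $v_t$ is a \emph{leftover}. Leftovers receive the colors $1,2,\dots,n$ cyclically.

To see that this is an online algorithm, we claim that for a level-$j$ node $u$, the conditional law of $X^u_1,\dots,X^u_t$ given $\F_{j-1}$ is determined by $v_1,\dots,v_t$ and the first $t$ bits of the proper ancestors of $u$. This is clear for $j=0$. If it holds for $u$, then the same data determine the functions $\rho_1,\dots,\rho_t$ of a child of $u$. Given $\F_j$, the law of that child's first $t$ bits depends only on these functions, on $v_1,\dots,v_t$, and on $X^u_1,\dots,X^u_t$. This proves the claim. Hence step $t$ can be carried out level by level, without knowledge of later vectors.

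\medskip\noindent
\textbf{The bids add up to almost one.}
The next lemma shows that two leaves are unlikely ever to select the same vector, and that most vectors are selected. Its proof is in Appendix~\ref{app:bids}.

\begin{lemma}\label{lem:bids}
With probability at least $1-1/A$, we have $1-8/A\le B_t\le1$ for all $t\in[T]$.
\end{lemma}

\noindent
\textbf{Combining the estimates.}
Consider the following four events.
\begin{enumerate}
\item All roots satisfy the bound of Lemma~\ref{lem:root}. This fails with probability at most $A^8\cdot3A^{-10}$.
\item All followers satisfy the bound of Lemma~\ref{lem:follower}(iii). This fails with probability at most $\sum_ja_j^{16}\cdot4a_j^{-22}\le8A^{-6}$.
\item The conclusion of Lemma~\ref{lem:bids} holds. This fails with probability at most $1/A$.
\item There are at most $n$ steps at which $B_t\in[1-8/A,1]$ and no leaf selects $v_t$. The expected number of such steps is at most $8T/A$, so this fails with probability at most $8m/A$.
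\end{enumerate}
All four hold with probability at least $1-10m/A\ge1-\delta$. In that case, each color receives exactly the vectors selected by its leaf, together with at most one leftover. Summing the errors along the path from the leaf to its root gives
\[
\norm{S_c^t-pV_t}_\infty\le1+402J+O(\sqrt{\log A})\qquad\text{for all $c$ and $t$.}
\]
The vector $pV_t$ does not depend on $c$, so $\disc=O(J+\sqrt{\log A})$.
\end{proof}

We record two properties of this algorithm for the next section.

\begin{lemma}\label{lem:spread}
Suppose that $n>A^8$. For any four fixed distinct steps, the probability that some leaf selects at all four is at most $n^{-2}$. Moreover, when the four events above hold, each color receives at most one vector that its leaf did not select.
\end{lemma}

\begin{proof}
Every leaf is $q_J$-capped, and $q_J=a_{J-1}^2/n<n^{-3/4}$ by~\eqref{eq:params}. The probability is therefore at most $nq_J^4\le n^{-2}$. The second statement was shown above.
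\end{proof}

\section{Performance in low dimension}

We first prove a lower bound in the plane. We then match it, for constant failure probability, in every fixed dimension and for every number of colors.

\subsection{Lower bounds for any number of colors}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $T\ge n\ge2$, and $\delta\in(0,1/2]$. For every randomized online algorithm there is a fixed sequence of $T$ vectors in $\Ball_2^d$ on which, with probability greater than $\delta$,
\[
\disc\ge\tfrac1{18}\sqrt{\min\{m,\ \log(m/\delta)\}}.
\]
\end{theorem}

\begin{proof}
We use only two coordinates. Let $\lambda=\min\{m,\log(m/\delta)\}$. If $\lambda<3$, a single standard basis vector forces $\disc\ge1$, which is enough. Otherwise let $\ell=\lfloor\lambda/2\rfloor\ge\lambda/4$.

A \emph{batch} consists of $\lfloor n/2\rfloor$ copies of a unit vector $u$. There is room for at least $2T/n\ge m$ batches. Let $\beta=\lfloor n/2\rfloor/n\in[1/3,1/2]$, and consider $x_t=S_1^t-V_t/n$. If color $1$ receives $N$ vectors of a batch, then $x_t$ moves by $(N-\beta)u$ over that batch. For every integer $N\ge0$,
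\begin{equation}\label{eq:gain}
(N-\beta)^2\ge(N+1)/9 .
\end{equation}

We draw a random input consisting of $\lfloor m/\ell\rfloor$ independent \emph{epochs} of $\ell$ batches each, followed by zeros. For each epoch, draw independent guesses $g_1,\dots,g_\ell$ with $\Pr[g_i=N]=2^{-(N+1)}$ for $N\ge0$. Set $y_0=0$. For $i=1,\dots,\ell$, let the vector $u_i$ of batch $i$ be a unit vector orthogonal to $y_{i-1}$, chosen by a fixed rule, and set $y_i=y_{i-1}+(g_i-\beta)u_i$.

Fix the algorithm's coins and all earlier epochs. Recursively, let $N_i$ be the number of vectors of batch $i$ that receive color $1$ if $g_1=N_1,\dots,g_{i-1}=N_{i-1}$. These numbers are deterministic, because the first $i$ batches depend only on the first $i-1$ guesses. Let $k\le\ell$ be the first index with $\sum_{i\le k}(N_i+1)\ge\ell$.

The first $k-1$ guesses are all correct with probability $2^{-\sum_{i<k}(N_i+1)}\ge2^{-\ell}$. In that case, each of the first $k$ batches moves $x_t$ orthogonally to its displacement since the start of the epoch. By~\eqref{eq:gain}, the displacement after these batches has squared length at least $\ell/9$. So $\norm{x_t}_2\ge\sqrt\ell/6$ either before or after these batches, and
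\[
\disc\ge\sqrt\ell/(6\sqrt2)\ge\sqrt\lambda/18 .
\]
This happens in some epoch with probability at least $1-\exp(-\lfloor m/\ell\rfloor2^{-\ell})$. Since $2\ell\le2^\ell$, $me^{-\lambda}\ge\delta$, and $\lambda\ge3$,
\[
\lfloor m/\ell\rfloor2^{-\ell}\ge m4^{-\ell}\ge m2^{-\lambda}\ge\delta(e/2)^\lambda\ge2\delta .
\]
Finally, $1-e^{-2\delta}>\delta$ for $\delta\in(0,1/2]$. Averaging over the random input gives a fixed sequence with the required property.
\end{proof}

\subsection{Optimal online multicolor discrepancy in fixed dimension}

In low dimension, many input vectors are nearly equal. We collect them into packets and apply Theorem~\ref{thm:main} to groups of colors.

\begin{theorem}\label{thm:lowdim}
For all $d\ge1$, $T\ge n\ge2$, and $\delta\in(0,1/2]$, there is a randomized online algorithm with $n$ colors such that, on every fixed sequence $v_1,\dots,v_T\in\Ball_2^d$, with probability at least $1-\delta$,
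\[
\disc=O\Big(\sqrt{\log(m/\delta)}+\log d\Big).
\]
\end{theorem}

\begin{proof}
The \emph{type} $\hat v\in\Ball_2^d$ of a vector $v$ is obtained by rounding each coordinate toward zero to a multiple of $1/m$. There are at most $Q=(2m+1)^d$ types. Let $k=\lceil(Qm/\delta)^{C_2}\rceil$ for a large absolute constant $C_2$. Then
\[
\log\log(mk)=O\big(\log d+\sqrt{\log(m/\delta)}\big).
\]
If $n\le mk$, Theorem~\ref{thm:main} gives the result. Otherwise let $L=\lfloor n/k\rfloor\ge m$, and divide the colors into $k$ groups of size $L$ or $L+1$.

\medskip\noindent
\textbf{Packets.}
Cut the subsequence of each type into consecutive \emph{packets} of $L+1$ vectors; the last one may remain incomplete. A packet is \emph{open} while it has received at least one but fewer than $L+1$ vectors. At most $Q$ packets are open at a time, and there are at most $T/(L+1)+Q\le2mk$ packets in all. The packets depend only on the input.

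When a packet of type $\hat v$ opens, feed $(\hat v,1)/\sqrt2\in\Ball_2^{d+1}$ to the algorithm of Theorem~\ref{thm:main}, run with $k$ colors, horizon $2mk$, and failure probability $\delta/2$. Its answer names a group. As the vectors of the packet arrive, give one to each color of that group. If the group has only $L$ colors, the last vector is \emph{surplus}. Surplus vectors receive the colors $1,\dots,n$ cyclically. There are at most $T/(L+1)\le n$ of them, so each color gets at most one.

With probability at least $1-\delta/2$, the four events in the proof of Theorem~\ref{thm:main} hold for this run. Its discrepancy is then at most some $D=O(\sqrt{\log(m/\delta)}+\log d)$.

\medskip\noindent
\textbf{Few open packets in each group.}
The run on packets has parameter $A=O((m\delta^{-1}\log k)^2)$. For large $C_2$ we have $k>A^8$, so Lemma~\ref{lem:spread} applies. At most $2mk\cdot Q^3$ sets of four packets are ever open simultaneously: choose the last one to open, and then three others that are open at that moment. The probability that a single leaf selects all four packets of some such set is at most $2mQ^3/k\le\delta/2$. If this does not happen and the run succeeds, then no group ever has more than four open packets, including a possible leftover.

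\medskip\noindent
\textbf{Combining the estimates.}
Assume that both conclusions hold. Let $P_g^t$ be the sum of the types of the packets assigned to group $g$ by time $t$. Then $\norm{P_g^t-P_{g'}^t}_\infty\le\sqrt2D$ for all $g,g'$. The extra coordinate shows that each group receives at most $2m+\sqrt2D$ packets.

Apart from a possible surplus vector, a color $c$ in group $g$ holds one vector from each completed packet of $g$ and at most one from each open packet. Accounting for the surplus, the open packets, and the rounding,
\[
\norm{S_c^t-P_g^t}_\infty\le1+4+(2m+\sqrt2D)/m\le7+\sqrt2D .
\]
Hence $\disc\le14+3\sqrt2D$.
\end{proof}

If $\delta\ge e^{-m}$, then $\log(m/\delta)\le2m$. Theorems~\ref{thm:main}, \ref{thm:lower}, and~\ref{thm:lowdim} therefore give the following.

\begin{corollary}\label{cor:tight}
Fix $C\ge1$. Suppose that $d\ge2$, $T\ge n\ge2$, $e^{-m}\le\delta\le1/2$, and $\min\{d,\log n\}\le e^{C\sqrt{\log(m/\delta)}}$. Then the optimal discrepancy that an online algorithm can guarantee with probability $1-\delta$ against an oblivious adversary is $\Theta(\sqrt{\log(m/\delta)})$, with constants depending only on $C$.
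\end{corollary}

The usual reduction from envy to discrepancy gives a consequence for large populations with few distinct valuations.

\begin{corollary}
Suppose that $n$ agents are divided into $d$ known classes, and that agents in the same class share an additive valuation with item values in $[0,1]$. For $T\ge n$ items chosen by an oblivious adversary, there is an online allocation whose envy, with probability at least $1-\delta$, is at all times
\[
O\Big(\sqrt d\,\big(\sqrt{\log(m/\delta)}+\min\{\log\log n,\ \log d\}\big)\Big).
\]
\end{corollary}

\begin{proof}
Represent each item by its $d$ class values divided by $\sqrt d$, and let the colors be the agents. Every envy is at most $\sqrt d\cdot\disc$. Apply the better of Theorems~\ref{thm:main} and~\ref{thm:lowdim}.
\end{proof}

\appendix

\section{Missing proofs}

\subsection{Proof of Proposition~\ref{prop:base}}\label{app:base}

We combine the bit-by-bit rounding of~\cite{lsv} with the binary tree used in~\cite{bjmss,als,hpvx}. Let $h=\lceil\log_2T\rceil$, $\eta=\delta/(2nh)$, and $R=\sqrt{18\log(2T^2/\eta)}=O(\sqrt{\log(T/\delta)})$.

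For $\alpha\in[0,1]$, an \emph{$\alpha$-splitter} holds $h$ independent copies of the algorithm of Theorem~\ref{thm:signs}. When a vector $v$ arrives, let $y$ be $\alpha$ rounded down to a multiple of $2^{-h}$. For $i=h,\dots,1$, if $y$ is an odd multiple of $2^{-i}$, obtain a sign $\chi$ for $v$ from copy $i$ and add $\chi2^{-i}$ to $y$. The final value $y_v$ lies in $\{0,1\}$. If every copy keeps its prefix sums within $R$, then over every prefix of the splitter's input,
\[
\Big\|\sum_v(y_v-\alpha)v\Big\|_\infty\le T2^{-h}+\sum_{i=1}^h2^{-i}R\le R+1 .
\]

Build a binary tree whose leaves are the colors. A node with $k\ge2$ leaves has children with $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ leaves. It runs a splitter with $\alpha=\lceil k/2\rceil/k$, and sends $v$ to the first child if $y_v=1$ and to the second otherwise.

The input of copy $i$ at a node is determined by the copies at its ancestors and the copies $i'>i$ at the same node. It is therefore independent of the coins of copy $i$. By a union bound over fewer than $nh$ copies, all of them succeed with probability at least $1-\delta$.

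For a node with $k$ leaves, let its error at time $t$ be the $\ell_\infty$ distance between $(k/n)V_t$ and the sum of the vectors that have reached it. The top node has error $0$. Since $\alpha,1-\alpha\le2/3$, a child's error is at most $R+1$ plus two thirds of its parent's error. All errors are thus at most $3(R+1)$, and $\disc\le6(R+1)$. Each vector visits $O(h\log n)$ copies, which are initialized on first use. This gives the running time. \qed

\subsection{Proof of Lemma~\ref{lem:bids}}\label{app:bids}

For a node $u$ of level $j$, let $\mu_u(t)=\E[X_t^u\mid\F_{j-1}]\in[0,q_j]$. Define
\[
M_j(t)=\sum_{u\text{ of level }j}|u|\,\mu_u(t).
\]
Then $M_0(t)=np=1-4/A$ and $M_J(t)=\E[B_t\mid\F_{J-1}]$. We first compare consecutive levels, and then compare $B_t$ with $M_J(t)$.

\paragraph{Part 1: from one level to the next.}
Fix $t$ and $j<J$, and condition on $\F_{j-1}$. Write $M_{j+1}(t)=\sum_uG_u$, where $u$ ranges over level $j$ and
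\[
G_u=\sum_{w\text{ child of }u}|w|\,\mu_w(t)\in[0,\ |u|q_{j+1}].
\]
Under our conditioning, the functions $\rho_s$ used by the children of $u$ are fixed, so $G_u$ is a function of $X^u$ alone. The selectors of level $j$ are conditionally independent, and hence so are the $G_u$. Their ranges satisfy
\[
\sum_u(|u|q_{j+1})^2\le\frac{2n}{a_j^8}\cdot n\cdot\frac{a_j^4}{n^2}=2a_j^{-4}.
\]
By Hoeffding's inequality, $M_{j+1}(t)$ differs from its conditional mean by more than $1/a_j$ with probability at most $2e^{-a_j^2}$.

For each child $w$ of $u$, Lemma~\ref{lem:follower}(ii), applied conditionally on $\F_{j-1}$, gives
\[
0\le\mu_u(t)-\E[\mu_w(t)\mid\F_{j-1}]\le q_ja_j^{-24}.
\]
The conditional mean of $M_{j+1}(t)$ is therefore within $nq_ja_j^{-24}=a_j^{-23}$ of $M_j(t)$. Now take a union bound over $j$ and $t$, and recall that $T\le e^A$. Except with probability $4e^{A-A^2}$,
\begin{equation}\label{eq:levels}
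|M_J(t)-(1-4/A)|\le\sum_{j<J}(a_j^{-1}+a_j^{-23})\le2/A\qquad\text{for all }t.
\end{equation}

\paragraph{Part 2: the leaves.}
Write $a=a_{J-1}$, so that $q_J=a^2/n$ and $a^8<n\le a^{16}$. Fix $t$ and condition on $\F_{J-1}$. For each leaf $c$, the states $Z_0^c,Z_1^c,\dots$ form a Markov chain, and $b_t^c$ is a fixed function of $Z_{t-1}^c$.

For $0\le s<t$, let $h_s^c(z)\in[0,q_J]$ be the expected value of $b_t^c$ when this chain is started from $z$ at time $s$. For $1\le s<t$, set
\[
\Delta_s^c=h_s^c(W_s^c+v_s)-h_s^c(W_s^c),\qquad\text{so that }|\Delta_s^c|\le q_J .
\]
We have $h_{s-1}^c(Z_{s-1}^c)=h_s^c(W_s^c)+r_s^c\Delta_s^c$ and $h_s^c(Z_s^c)=h_s^c(W_s^c)+\widetilde Y_s^c\Delta_s^c$. Telescoping gives
\begin{equation}\label{eq:telescope}
B_t-M_J(t)=\sum_c\big(h_0^c(Z_0^c)-\mu_c(t)\big)+\sum_{s=1}^{t-1}\sum_c(\widetilde Y_s^c-r_s^c)\Delta_s^c .
\end{equation}
We compare the right-hand side with
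\[
H_t=\sum_c\big(h_0^c(Z_0^c)-\mu_c(t)\big)+\sum_{s=1}^{t-1}\ind{B_s\le1}\sum_c(Y_s^c-b_s^c)\Delta_s^c .
\]
Reveal the independent states $Z_0^c$ one at a time, and then the leaves' draws one step at a time. The quantities $B_s$, $b_s^c$, and $\Delta_s^c$ are known before the draws of step $s$. Hence $H_t$ is a sum of at most $n+T\le2T$ martingale differences. Each is at most $2q_J$ in absolute value, because at most one leaf selects $v_s$ when $B_s\le1$.

Since $Tq_J^2\le ma^4/n\le mA^{-4}$ and $m\le\sqrt A$, Azuma's inequality gives
\[
\Pr[|H_t|>1/A]\le2\exp\Big(-\frac{1}{16A^2Tq_J^2}\Big)\le2\exp\Big(-\frac{A^2}{16m}\Big)\le2e^{-2A}.
\]
So, except with probability $2e^{-A}$,
\begin{equation}\label{eq:azuma}
|H_t|\le1/A\qquad\text{for all }t.
\end{equation}

By Lemma~\ref{lem:follower}(ii), the number of faults at the leaves and the nonnegative sum $\sum_{c,s}(r_s^c-b_s^c)$ both have expectation at most $nTq_{J-1}a^{-24}\le a^{-6}$. So, except with probability $2A^{-6}$,
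\begin{equation}\label{eq:nofault}
\text{no leaf has a fault, and }\ \sum_{c,s}(r_s^c-b_s^c)\le1 .
\end{equation}

\paragraph{Part 3: induction on time.}
The statements~\eqref{eq:levels}, \eqref{eq:azuma}, and~\eqref{eq:nofault} hold together except with probability $4e^{A-A^2}+2e^{-A}+2A^{-6}\le1/A$. Assume that they hold, and that $B_s\le1$ for all $s<t$. By~\eqref{eq:nofault}, the right-hand side of~\eqref{eq:telescope} then differs from $H_t$ by at most $q_J\le1/A$. With~\eqref{eq:azuma}, this gives $|B_t-M_J(t)|\le2/A$. With~\eqref{eq:levels}, we obtain $1-8/A\le B_t\le1$, which completes the induction. \qed

\end{document}
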